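# On the Least IOS-Gain of Conservative Linear Systems and the Need for Nonlinear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear system generated by a unitary group, with admissible control and disturbance operators, we determine the least gain from disturbance amplitude to control amplitude that is compatible with exponential Input-to-State Stability (ISS). This gain is finite if and only if an $L^1$ observability inequality holds. It then equals the least asymptotic gain over all causal controllers, is given by an optimal control problem, and is approached by an explicit nonlinear feedback. For diagonal systems with scalar inputs, separated frequencies and uniform actuation of the modes, a finite asymptotic gain is achievable for every bounded sequence of disturbance coefficients exactly when the frequencies form a $\Lambda(2)$-set. Linear controllers can do the same exactly when the frequencies form a Sidon set. The difference is visible in the periodic linear Kawahara equation, with a point actuator and a point disturbance at different locations. For almost every positive value of its dispersion coefficient, no linear causal controller keeps both state and control bounded under all bounded disturbances, while a static nonlinear feedback achieves exponential ISS with control gain 24.

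## 1. Introduction

Input-to-State Stability (ISS) and Input-to-Output Stability (IOS) [23,24] describe the response of a system to disturbances that are bounded but do not die out. Both notions are now in regular use for delay systems and Partial Differential Equations (PDEs); see [13,17].

Two numbers measure this response. An IOS-gain bounds the output at all times, up to a decaying transient, while an Output Asymptotic Gain (OAG) bounds it only in the limit. Karafyllis [12] proved that, for a strictly causal ISS linear system, the smallest values of the two coincide and are given by an optimal control problem. He left the nonlinear case open. The computation of gains for PDEs is pursued in [9].

The example that motivates [12] is a feedback loop, which suggests a design question: how small can either gain be made by feedback? This question is nonlinear even when the plant is linear. In finite dimensions, optimal linear controllers were found in [4], lower bounds for nonlinear controllers were given in [5], and nonlinear designs were developed in [3,25]. Stoorvogel [25] showed that they can be strictly better than linear ones. That advantage is a matter of degree, because every stabilizing linear feedback has a finite gain. Nonlinear feedback is known to be indispensable for some families of uncertain plants [21]. We show that it can be indispensable for a single, exactly known, constant-coefficient linear PDE with scalar inputs. We know of no earlier example of this kind.

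We study conservative plants and take the control signal as the output. The least gain then tells how much stronger than the disturbance the actuator must be. There are three results.

1. The least IOS-gain is finite exactly under an $L^1$ observability inequality. In that case it equals the least OAG and the limit of the values of an optimal control problem. It is approached by clipping the usual damping at a level proportional to the norm of the state (Theorem 4.1).
2. For the diagonal systems (2.4) below, we characterize the spectra for which every disturbance profile can be handled. They are the $\Lambda(2)$-sets for nonlinear controllers and the Sidon sets for linear ones (Theorem 4.3).
3. For the Kawahara equation (3.1), with almost every positive dispersion coefficient, clipped damping has gain 24. Every linear controller, even a time-varying one that measures the disturbance, fails to keep state and control bounded (Theorem 5.1).

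Several ideas are borrowed. Comparing a damped motion with the free motion over one observation interval is the method of [8,1]. Saturated damping was studied in [22,15,10], and the asymptotic optimality of relay controls for finitely many oscillators in [6]. Our lower bound is related to the duality bound of [5]. Sidon sets, $\Lambda(p)$-sets and their descriptions by multipliers are classical [19,16]. Removing additive resonances from a quintic sequence by a random lower-order coefficient is an idea of Ruzsa [20].

Section 2 defines the systems and the gains, and Section 3 introduces the Kawahara example. The general theorems are stated and proved in Section 4. Section 5 applies them to the Kawahara equation, the Schrödinger equation and input delays. Section 6 lists what remains open.

**Notation.**

* $\mathbb R_+:=[0,+\infty)$. Hilbert spaces are separable, and real or complex. The norm of the state space is $\|\cdot\|$, and the norms of the input spaces are $|\cdot|$.
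* Suprema and upper limits of measurable functions are essential ones. We write $\|u\|_{[0,t]}:=\sup_{0\le s\le t}|u(s)|$ and $\|u\|_\infty:=\sup_{s\ge0}|u(s)|$.
* $\operatorname{sgn}(q):=q/|q|$ for $q\neq0$, and $\operatorname{sgn}(0):=0$.
* $\operatorname{sat}_r(q):=\min(r,|q|)\operatorname{sgn}(q)$ for $r\ge 0$. It satisfies $|\operatorname{sat}_r(q)-\operatorname{sat}_{r'}(q')|\le|r-r'|+|q-q'|$.
* $C$ denotes a constant that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.

## 2. Notions for Conservative Linear Systems

**Definition 2.1 (Conservative System):** *Let $X,W,U$ be Hilbert spaces. The system*

$$\dot x=Ax+Bv+Gu,\qquad x(0)=x_0\in X, \tag{2.1}$$

*with control $v(t)\in W$ and disturbance $u(t)\in U$, is conservative if $A$ generates a strongly continuous unitary group $S(t)$ and $B,G$ are $L^2$-admissible control operators in the sense of [26].*

The operators $B,G$ may be unbounded. We use the following standard consequences of admissibility [26]. The functions

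$$\phi_p(t):=B^*S(t)p,\qquad \psi_p(t):=G^*S(t)p \tag{2.2}$$

are defined in $L^2_{loc}(\mathbb R)$ for all $p\in X$, and depend linearly and continuously on $p$. For $u,v\in L^2_{loc}$, the solution $x$ is continuous in $X$ and satisfies

$$\langle x(t),S(t)p\rangle=\langle x_0,p\rangle+\int_0^t\big(\langle v(s),\phi_p(s)\rangle+\langle u(s),\psi_p(s)\rangle\big)\,ds,\qquad p\in X. \tag{2.3}$$

Boundary and point inputs in one space dimension often lead to the *diagonal system*

$$\dot x_j=i\omega_jx_j+v+\beta_ju,\qquad j\in J. \tag{2.4}$$

Here $J$ is countable, $X=\ell^2(J)$, $W=U=\mathbb C$ and $\beta\in\ell^\infty(J)$. The real frequencies $\omega_j$ are assumed to be separated: $|\omega_j-\omega_k|\ge\Delta>0$ for $j\ne k$. In this case

$$\phi_p(t)=\sum_j p_je^{i\omega_jt},\qquad \psi_p(t)=\sum_j\bar\beta_jp_je^{i\omega_jt}.$$

Admissibility follows from the Montgomery–Vaughan inequality [18]:

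$$(T-2\pi/\Delta)\|p\|^2\le\int_0^T|\phi_p|^2dt\le(T+2\pi/\Delta)\|p\|^2 . \tag{2.5}$$

**Definition 2.2 (Controllers):** *A controller is a map $\mathcal K:L^\infty_{loc}(\mathbb R_+;U)\to L^2_{loc}(\mathbb R_+;W)$ that is causal: inputs that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. It is linear if $\mathcal K$ is linear over $\mathbb R$. It is bounded if, for every bounded $u$, the solution of (2.1) with $x_0=0$ and $v=\mathcal Ku$ satisfies*

$$\sup_{t\ge0}\|x(t)\|<+\infty,\qquad \limsup_{t\to+\infty}|v(t)|<+\infty .$$

Every feedback law with unique global solutions defines a controller once the initial conditions are fixed. We require no continuity, time-invariance or finite memory, and the controller may measure the disturbance.

**Definition 2.3 (Least Gains):** **(a)** *A number $g\ge0$ is an achievable OAG if some bounded controller gives $\limsup_{t\to+\infty}|v(t)|\le g\|u\|_\infty$ for all bounded $u$.*

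**(b)** *A number $g\ge 0$ is an achievable IOS-gain if there are constants $M,\sigma>0$, and a controller for each $x_0\in X$, such that for all $x_0$ and $u$*

$$\|x(t)\|\le Me^{-\sigma t}\|x_0\|+M\|u\|_{[0,t]}\quad\text{for }t\ge0, \tag{2.6}$$

$$|v(t)|\le Me^{-\sigma t}\|x_0\|+g\|u\|_{[0,t]}\quad\text{for a.e. }t\ge0. \tag{2.7}$$

**(c)** *The least OAG $\gamma_{as}$ and the least IOS-gain $\gamma$ are the infima of the respective achievable gains, with $\inf\emptyset=+\infty$.*

Estimate (2.6) is exponential ISS. Clearly $\gamma_{as}\le\gamma$.

**Definition 2.4 (Thin Sets):** *The separated set $\{\omega_j\}$ is a $\Lambda(2)$-set if there are $T,C>0$ such that every finitely supported sequence $a$ satisfies*

$$\|a\|_{\ell^2}\le C\int_0^T\Big|\sum_j a_je^{i\omega_jt}\Big|\,dt .$$

*It is a Sidon set if there are $T,C>0$ such that every such sequence satisfies*

$$\|a\|_{\ell^1}\le C\max_{0\le t\le T}\Big|\sum_j a_je^{i\omega_jt}\Big| .$$

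Translating the interval changes neither inequality. For integer frequencies these are the classical notions of [19].

## 3. Motivating Example

Consider the linear Kawahara equation [14] on the circle $\mathbb R/2\pi\mathbb Z$:

$$w_t+c\,w_{zzz}-w_{zzzzz}=v(t)\,\delta_0+u(t)\,\delta_\zeta . \tag{3.1}$$

All signals are real and $c>0$. The actuator is at $z=0$, and the disturbance acts at $z=\zeta\in(0,2\pi)$. The coefficients $x_j=\int_0^{2\pi}we^{-ijz}dz$ satisfy (2.4) with

$$\omega_j=j^5+cj^3,\qquad\beta_j=e^{-ij\zeta},\qquad j\in\mathbb Z, \tag{3.2}$$

and we may take $\Delta=1$. Thus (3.1) is a conservative system on the real Hilbert space $\{x\in\ell^2(\mathbb Z):x_{-j}=\bar x_j\}$, and (2.4) is its complexification.

The usual design for such an equation is the damping $v=-kw(t,0)$. Its energy estimate bounds $v$ in $L^2$ over finite intervals, but gives no bound on the amplitude of $v$.

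To bound the amplitude, one might try $v=\mu*u$ with a finite measure $\mu$ on $\mathbb R_+$. The input $e^{i\omega_jt}$ then drives $x_j$ into resonance unless $\int e^{-i\omega_js}d\mu(s)=-\beta_j$. For irrational $c$, these conditions cannot be met even approximately, because every finite complex measure $\mu$ on $\mathbb R$ satisfies

$$\sup_j\Big|\beta_j-\int e^{i\omega_jt}d\mu(t)\Big|\ge1. \tag{3.3}$$

To prove (3.3), set

$$m_n(t):=\frac1n\sum_{j=1}^ne^{i(tj^5+ctj^3+\zeta j)} .$$

For $t\ne0$, one of $t/2\pi$ and $ct/2\pi$ is irrational. By Weyl's theorem, a polynomial with an irrational non-constant coefficient is equidistributed modulo 1, so $m_n(t)\to0$. Also $m_n(0)\to0$, since $\zeta\in(0,2\pi)$. Dominated convergence gives

$$\frac1n\sum_{j=1}^ne^{ij\zeta}\Big(\beta_j-\int e^{i\omega_jt}d\mu\Big)=1-\int m_n\,d\mu\longrightarrow1,$$

which implies (3.3).

This calculation suggests that no actuator of finite strength can protect (3.1) from bounded disturbances. We shall see that the conclusion is correct for all linear controllers, but that for almost every $c$ it fails as soon as the damping is clipped.

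## 4. Main Results

For $T>0$, consider the optimal control problem

$$V(T):=\sup_{\|u\|_{[0,T]}\le1}\ \inf\big\{\|v\|_{[0,T]}:\ x(0)=x(T)=0\big\}. \tag{4.1}$$

Here the control knows the whole disturbance in advance. The Hahn–Banach theorem in $L^1(0,T;W)$ gives the following fact.

**(D)** *Given $\xi\in X$, there is $v$ with $\|v\|_{[0,T]}\le g$ and $\int_0^T\langle v,\phi_p\rangle dt=\langle\xi,p\rangle$ for all $p$ if and only if $|\langle\xi,p\rangle|\le g\int_0^T|\phi_p|dt$ for all $p$.*

By (D) and (2.3), $V(T)$ is the smallest constant, possibly infinite, for which

$$\int_0^T|\psi_p|\,dt\le V(T)\int_0^T|\phi_p|\,dt\qquad\text{for all }p\in X. \tag{4.2}$$

We use two hypotheses. The second is needed only for the static form of the feedback.

**(H)** *There are $T_0,c_0>0$ such that $\int_0^{T_0}|\phi_p|\,dt\ge c_0\|p\|$ for all $p\in X$.*

**(W)** *The output $q=B^*x$ is well-posed. That is, each trajectory has an output $q\in L^2_{loc}$, and for each $T>0$ there is a bounded causal linear operator $F_T:L^2(0,T;W\times U)\to L^2(0,T;W)$ with*

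$$q(s+\cdot)=\phi_{x(s)}+F_T\big(v(s+\cdot),u(s+\cdot)\big)\quad\text{on }(0,T),\ \text{for all }s\ge0 .$$

**Theorem 4.1:** *For a conservative system, $\gamma<+\infty$ if and only if (H) holds. In that case*

$$\gamma=\gamma_{as}=\inf_{T\ge T_0}V(T)=\lim_{T\to+\infty}V(T), \tag{4.3}$$

*and the following statements hold.*

**(a)** *Let $T\ge T_0$ and $g>V(T)$. For all sufficiently small $\varepsilon>0$, estimates (2.6), (2.7) are achieved by the sampled-data feedback*

$$v(kT+t)=-\operatorname{sat}_{\varepsilon^2\|x(kT)\|}\big(\varepsilon\,\phi_{x(kT)}(t)\big),\qquad 0\le t<T,\quad k=0,1,\dots \tag{4.4}$$

*Under (W), they are also achieved by the static feedback*

$$v(t)=-\operatorname{sat}_{\varepsilon^2\|x(t)\|}\big(\varepsilon\,q(t)\big), \tag{4.5}$$

*for which the closed loop has unique global solutions.*

**(b)** *There is one disturbance $u^*$ with $\|u^*\|_\infty\le1$ that makes the state unbounded for every $x_0$ and every $v\in L^2_{loc}$ with $\limsup_{t\to+\infty}|v(t)|<\gamma$.*

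**Remark 4.2:** **(i)** Formula (4.3) is a design counterpart of Theorem 4.3 in [12]. By (b), the least gain cannot be lowered by adaptation, or even by advance knowledge of the disturbance.

**(ii)** If $\dim W<\infty=\dim X$, then (2.6), (2.7) cannot hold with a control that depends linearly on $x_0$ when $u=0$. Indeed, the map $x_0\mapsto v$ would be bounded into $L^\infty(0,T;W)$, hence Hilbert–Schmidt into $L^2(0,T;W)$. The map $x_0\mapsto x(T)$ would then be a compact perturbation of $S(T)$, of norm at least 1. This is the argument of [7].

The next theorem describes a further obstruction to linear control, which persists for $x_0=0$ and concerns only boundedness.

**Theorem 4.3:** *Consider the diagonal system (2.4) with fixed separated frequencies.*

**(a)** *The following are equivalent:*

*(i) $\{\omega_j\}$ is a $\Lambda(2)$-set;*

*(ii) $\gamma<+\infty$ for every $\beta\in\ell^\infty$;*

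*(iii) a bounded controller exists for every $\beta\in\ell^\infty$.*

**(b)** *If a bounded linear controller exists for a given $\beta$, then there is $R>0$ such that, for all $T>0$ and all finitely supported $a$,*

$$\Big|\sum_j a_j\beta_j\Big|\le R\max_{|t|\le T}\Big|\sum_j a_je^{i\omega_jt}\Big|+\frac RT\|a\|_{\ell^1}. \tag{4.6}$$

*In particular, for each $T>0$ there is a finite measure $\mu$ on $[-T,T]$ with $\sup_j|\beta_j-\int e^{i\omega_jt}d\mu|\le R/T$.*

**(c)** *A bounded linear controller exists for every $\beta\in\ell^\infty$ if and only if $\{\omega_j\}$ is a Sidon set. It can then be chosen with a finite OAG.*

The rest of this section contains the proofs.

**Proof of Theorem 4.1:** *Step 1: necessity of (H).* Suppose that (2.6), (2.7) hold. Take $u=0$, $x_0=p$, and $T_0>0$ with $Me^{-\sigma T_0}\le1/2$. Then (2.3) gives

$$\|p\|^2\le\tfrac12\|p\|^2+M\|p\|\int_0^{T_0}|\phi_p|\,dt,$$

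which is (H). We assume (H) from now on.

*Step 2: the lower bound.* Since $\phi_p(s+\cdot)=\phi_{S(s)p}$ and $S(s)$ is unitary,

$$\int_0^T|\phi_p|\,dt\ge c_0\lfloor T/T_0\rfloor\,\|p\|. \tag{4.7}$$

In the same way, $\int_0^T|\psi_p|dt\le CT\|p\|$ for $T\ge T_0$. Hence $V$ is bounded on $[T_0,+\infty)$.

Let $\bar V:=\limsup_{T\to+\infty}V(T)$. By (4.2), there are $T_k\to+\infty$ and unit vectors $p_k$, $k\ge1$, with

$$\int_0^{T_k}|\psi_{p_k}|\,dt\Big/\int_0^{T_k}|\phi_{p_k}|\,dt\longrightarrow\bar V .$$

Put $s_1=0$ and $s_{k+1}=s_k+T_k$, and define

$$u^*(s_k+t):=\operatorname{sgn}\psi_{p_k}(t),\qquad0\le t<T_k . \tag{4.8}$$

For any control $v$, identity (2.3) on $[s_k,s_{k+1}]$ yields

$$\|x(s_k)\|+\|x(s_{k+1})\|\ge\int_0^{T_k}|\psi_{p_k}|\,dt-\sup_{t\ge s_k}|v(t)|\int_0^{T_k}|\phi_{p_k}|\,dt . \tag{4.9}$$

If $\limsup|v|<\bar V$, the right side tends to $+\infty$ by (4.7). Thus $\gamma_{as}\ge\bar V$. Once (a) is proved, we have

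$$\bar V\le\gamma_{as}\le\gamma\le\inf_{T\ge T_0}V(T),$$

which gives (4.3) and (b).

*Step 3: existence of solutions.* For (4.4), existence and uniqueness are immediate. For (4.5), fix $x_0$ and $u$, and regard the right side as a function of $v\in L^2(0,T;W)$. By admissibility, (W) and the Lipschitz property of $\operatorname{sat}$, its Lipschitz constant is at most $C\varepsilon^2+\varepsilon\|F_T\|$, independently of $x_0$ and $u$. For small $\varepsilon$ it is a causal contraction. Repeating the argument on successive intervals gives a unique global solution that depends causally on $u$.

*Step 4: an estimate over one interval.* Fix $g_1\in(V(T),g)$ and assume $\|u\|_\infty\le r$. Consider one interval $[kT,(k+1)T]$, translated to $[0,T]$. Write

$$p=x(0),\qquad n=\|p\|,\qquad I=\int_0^T|\phi_p|\,dt .$$

Choose $K$ that bounds the $L^1(0,T)$ norms of $\phi_\xi$ and $\psi_\xi$ for all unit vectors $\xi$. Then $c_0n\le I\le Kn$, and (2.3) gives

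$$\|S(-t)x(t)-p\|\le K\big(\|v\|_{[0,T]}+r\big),\qquad0\le t\le T. \tag{4.10}$$

Both feedback laws satisfy

$$|v(t)|\le\varepsilon^2\max_{0\le s\le t}\|x(s)\| . \tag{4.11}$$

For $K\varepsilon^2\le1/2$, it follows that

$$\max_{0\le t\le T}\|x(t)\|\le\frac{n+Kr}{1-K\varepsilon^2}. \tag{4.12}$$

Suppose first that $g_1r\le\varepsilon^2n$. The constants in the $O$-terms below do not depend on $\varepsilon$, $p$, $r$ or $u$. By (4.10)–(4.12), both $\|v\|_{[0,T]}$ and $\|S(-t)x(t)-p\|$ are $O(\varepsilon^2n)$. Therefore both laws have the form $v=-\operatorname{sat}_{\varepsilon^2\rho}(\varepsilon y)$, where

$$\rho(t)=n+O(\varepsilon^2n),\qquad\|y-\phi_p\|_{L^1(0,T)}=O(\varepsilon^2n).$$

For (4.4) the errors are zero. For (4.5), the second estimate follows from (W). Pointwise,

$$\operatorname{Re}\langle v,y\rangle=-\min\big(\varepsilon|y|^2,\ \varepsilon^2\rho|y|\big)\le-\varepsilon^2\rho\,(|y|-\varepsilon\rho).$$

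Integration gives

$$\operatorname{Re}\int_0^T\langle v,\phi_p\rangle\,dt\le-\varepsilon^2nI+O(\varepsilon^3n^2). \tag{4.13}$$

Using (2.3), (4.2) and (4.13), we obtain

$$\begin{aligned}\|x(T)\|^2&=n^2+2\operatorname{Re}\int_0^T\big(\langle v,\phi_p\rangle+\langle u,\psi_p\rangle\big)dt+\|S(-T)x(T)-p\|^2\\&\le n^2-2\big(\varepsilon^2n-V(T)r\big)I+O(\varepsilon^3n^2)\\&\le n^2\Big(1-2c_0\big(1-V(T)/g_1\big)\varepsilon^2+O(\varepsilon^3)\Big).\end{aligned}$$

For each sufficiently small $\varepsilon$, this gives $\|x(T)\|\le\lambda n$ with a constant $\lambda\in(0,1)$.

If instead $\varepsilon^2n<g_1r$, then (4.12) gives

$$\|x(T)\|\le\varepsilon^{-2}g_2r,\qquad g_2:=\frac{g_1+K\varepsilon^2}{1-K\varepsilon^2}.$$

*Step 5: iteration.* In the original time variable, Step 4 shows that

$$\|x((k+1)T)\|\le\max\big(\lambda\|x(kT)\|,\ \varepsilon^{-2}g_2r\big).$$

Induction and (4.12) give

$$\max_{kT\le s\le(k+1)T}\|x(s)\|\le2\lambda^k\|x_0\|+\varepsilon^{-2}g_3r,\qquad g_3:=\frac{g_2+K\varepsilon^2}{1-K\varepsilon^2}. \tag{4.14}$$

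Since $g_3\to g_1$ as $\varepsilon\to0$, we may assume $g_3\le g$. By causality, we may take $r=\|u\|_{[0,t]}$ when estimating the state up to time $t$. Now (4.14) gives (2.6), and together with (4.11) it gives (2.7). ◁

**Proof of Theorem 4.3:** *(a)* Condition (i) is hypothesis (H), so Theorem 4.1 gives (i)⇒(ii). The implication (ii)⇒(iii) is immediate.

Suppose that (i) fails. Fix $T>2\pi/\Delta$ and take unit vectors $p^{(n)}$ with $\int_0^T|\phi_{p^{(n)}}|dt\to0$. Any weak limit point $p$ has $\phi_p=0$ on $(0,T)$, so $p=0$ by (2.5). Hence each coordinate of $p^{(n)}$ tends to zero. Given a finite set $F\subset J$, we can therefore delete the coordinates in $F$, truncate and normalize. This produces a finitely supported unit vector $p$ that vanishes on $F$ and satisfies $\int_0^T|\phi_p|dt\le1$.

Inductively, we obtain $T_k\to+\infty$ and unit vectors $p_k$ with disjoint finite supports such that

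$$\int_0^{T_k}|\phi_{p_k}|\,dt\le1 .$$

For independent random signs $\beta_j$, Khintchine's inequality gives $\mathbb E|\psi_{p_k}(t)|\ge1/\sqrt3$ for every $t$. Since the supports are disjoint, one sequence of signs satisfies

$$\int_0^{T_k}|\psi_{p_k}|\,dt\ge T_k/\sqrt3\qquad\text{for all }k.$$

For this $\beta$ and the input (4.8), inequality (4.9) shows that the state is unbounded whenever $\limsup|v|<+\infty$. Thus (iii) fails.

*(b)* Let $\mathcal K$ be a bounded linear controller. Replacing it by $u\mapsto\frac12(\mathcal Ku-i\mathcal K(iu))$, we may assume that it is linear over $\mathbb C$.

We first make its bounds uniform. We claim that there are $t_*\ge0$, $R>0$ and $u_*$ with $\|u_*\|_\infty\le1$ such that

$$\|x(t)\|+|v(t)|\le R\quad\text{for a.e. }t\ge t_* \tag{4.15}$$

whenever $\|u\|_\infty\le1$ and $u=u_*$ on $[0,t_*]$.

Suppose not, and start from $u_0=0$, $t_0=0$. Given $u_k$ and $t_k$, choose $u_{k+1}$ of norm at most 1, equal to $u_k$ on $[0,t_k]$, and $t_{k+1}\ge t_k+1$, so that $\|x\|+|v|>k$ on a subset of $[t_k,t_{k+1}]$ of positive measure. By causality, the input that equals $u_k$ on $[0,t_k]$ for every $k$ contradicts the boundedness of $\mathcal K$. This proves the claim.

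Apply (4.15) to $u_*\mathbf 1_{[0,t_*]}\pm w$ and subtract. For every bounded $w$ that vanishes on $[0,t_*]$, the state and the control produced by $w$ vanish on $[0,t_*]$ and are bounded by $R\|w\|_\infty$ afterwards.

Let $Q=(t_*,t_*+T]$ and $v_j:=\mathcal K(e^{i\omega_jt}\mathbf 1_Q)$. The $j$-th component of the corresponding state at time $t_*+T$ gives

$$\Big|\beta_j+\frac1T\int_Qe^{-i\omega_js}v_j(s)\,ds\Big|\le\frac RT . \tag{4.16}$$

By linearity, every finitely supported $b$ satisfies

$$\Big|\sum_j b_jv_j(s)\Big|\le R\sup_{t\in Q}\Big|\sum_j b_je^{i\omega_jt}\Big|\quad\text{for a.e. }s\in Q .$$

The exceptional null set can be chosen independently of $b$: use first the sequences with rational real and imaginary parts, and then continuity in $b$. We may therefore substitute $b_j=a_je^{-i\omega_js}$. Averaging over $s\in Q$ and using (4.16) gives (4.6).

Finally, regard $a\mapsto\sum a_j\beta_j$ as a functional on the pairs $(\sum a_je^{i\omega_jt},a)$ in $C([-T,T])\times\ell^1$. By (4.6) and the Hahn–Banach theorem, it is represented by a measure $\mu$ and a sequence of $\ell^\infty$ norm at most $R/T$. This is the last assertion of (b).

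*(c)* Let $E_R$ be the set of all $\beta\in\ell^\infty$ that satisfy (4.6) for all $T$ and $a$. It is closed, convex and symmetric, and $E_R=RE_1$. If every $\beta$ admits a bounded linear controller, these sets cover $\ell^\infty$ by (b). By Baire's theorem, some $E_R$ contains the unit ball. Taking $\beta_j=\operatorname{sgn}(\bar a_j)$ and $T=2R$ in (4.6) gives the Sidon inequality.

Conversely, suppose that the Sidon inequality holds on an interval of length $T$. The Hahn–Banach theorem gives a finite measure $\mu$ on $[0,T]$ with $\int e^{-i\omega_js}d\mu(s)=-\beta_j$ for all $j$. Put $v=\mu*u$, so that $\|v\|_\infty\le\|\mu\|\,\|u\|_\infty$. The restriction of $u$ to $[0,t-T]$ contributes nothing to $x(t)$. The remaining contribution is at most $C\|u\|_\infty$ by admissibility. ◁

## 5. Applications to PDEs and Delay Systems

*5.1. The Kawahara Equation*

**Theorem 5.1:** *For Lebesgue almost every $c>0$ and every $\zeta\in(0,2\pi)$, system (3.1) has the following properties.*

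**(a)** *For every linear controller there is a bounded disturbance for which, starting from rest, either the $L^2$ norm of the state is unbounded or $\limsup_{t\to+\infty}|v(t)|=+\infty$.*

**(b)** *There are $k_1,k_2>0$ such that the feedback*

$$v(t)=-\operatorname{sat}_{k_1\|w(t,\cdot)\|_{L^2}}\big(k_2\,w(t,0)\big) \tag{5.1}$$

*gives unique global solutions and achieves (2.6), (2.7) with $g=24$.*

The proof of (b) rests on the absence of additive resonances within dyadic blocks.

**Lemma 5.2:** *For almost every $c>0$ there is $\kappa\in(0,1]$ with the following property. If $N$ is a power of 2 and $j,k,l,m\in[N,2N)$ are integers with $\{j,k\}\ne\{l,m\}$, then*

$$|\omega_j+\omega_k-\omega_l-\omega_m|\ge\kappa .$$

**Proof:** Put $\omega(s)=s^5+cs^3$ and

$$D_r:=j^r+k^r-l^r-m^r,\qquad E:=\omega_j+\omega_k-\omega_l-\omega_m=D_5+cD_3 .$$

Suppose that $|E|\le1$. Consecutive frequencies differ by more than 1, so after relabelling we have $j<l\le m<k$. Then $E=\int_m^k\omega'-\int_j^l\omega'$. For any decreasing function $\theta$,

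$$\int_m^k\theta\omega'\,ds-\int_j^l\theta\omega'\,ds=\theta(l)E-\int_{[j,l]\cup[m,k]}|\theta(s)-\theta(l)|\,\omega'(s)\,ds. \tag{5.2}$$

Fix $L>0$. Call the quadruple *resonant* if $|E|\le1$ for some $c\in(0,L]$. Below, $N$ is large and the constants depend only on $L$.

*Size of a resonance.* For a resonant quadruple, write

$$a=l-j,\qquad b=k-m,\qquad d=k-j .$$

Since $\omega'\asymp N^4$, we have $a\asymp b$. Hence

$$\int_{[j,l]\cup[m,k]}|s-l|\,ds=\tfrac12a^2+b(m-l)+\tfrac12b^2\asymp ad .$$

We apply (5.2) twice. For $\theta=3s^2/\omega'=3/(5s^2+3c)$, the left side is $D_3$, while $\theta\asymp N^{-2}$ and $-\theta'\asymp N^{-3}$. For $\theta=1/\omega'$, the left side is $b-a$, while $\theta\asymp N^{-4}$ and $-\theta'\asymp N^{-5}$. The term $\theta(l)E$ is negligible in both cases, so

$$-D_3\asymp Nad,\qquad a-b\asymp ad/N .$$

In particular $a>b$, and

$$|D_5|\le1+L|D_3|\le CN^2a\le CN^3. \tag{5.3}$$

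For this quadruple, the set of $c$ with $|E|\le1$ has measure at most

$$\frac2{|D_3|}\le\frac C{Nad}\le\frac C{N^2(a-b)}. \tag{5.4}$$

*Quadruples with $a\le N^{5/6}$.* Fix $j,a,b$. Increasing $m$ by 1 increases $D_5$ by at least $20bN^3$. Since $a\asymp b$, inequality (5.3) leaves at most one value of $m$. By (5.4), the total measure contributed by these quadruples is at most

$$N\sum_{a\le N^{5/6}}\ \sum_{b<a}\frac C{N^2(a-b)}\le CN^{-1/6}\log N .$$

*Quadruples with $a>N^{5/6}$.* Fix $j,k$. We claim that at most $CN^{2/3}$ pairs $(l,m)$ in the block satisfy $|D_5|\le CN^3$.

Put $P=j^5+k^5$ and $f(s)=(P-s^5)^{1/5}$. Each such pair satisfies $m=f(l)+O(1/N)$, so $l$ determines $m$. Between two such values of $l$ we have $f\asymp N$ and $-f''=4Ps^3/f^9\asymp1/N$.

Take three pairs with $l_1<l_2<l_3$, and put $h=l_3-l_1$. For some $\xi\in(l_1,l_3)$,

$$(l_3-l_2)m_1-hm_2+(l_2-l_1)m_3=\tfrac12f''(\xi)(l_2-l_1)(l_3-l_2)h+O(h/N).$$

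The left side is an integer. Since $(l_2-l_1)(l_3-l_2)\ge h-1$, it is nonzero once $h$ exceeds a constant. In that case $1\le Ch^3/N$. Consequently, every interval of length $N^{1/3}/C$ contains a bounded number of the values $l$. This proves the claim.

By (5.4), these quadruples contribute total measure at most

$$N\sum_{d\le N}\frac{CN^{2/3}}{N\cdot N^{5/6}\,d}\le CN^{-1/6}\log N .$$

*Conclusion.* These bounds are summable over the powers of 2. Apply the Borel–Cantelli lemma for $L=1,2,\dots$. For almost every $c>0$, only finitely many quadruples have $|E|\le1$.

If $c$ is also irrational, none of them has $E=0$. Indeed, $E=0$ would force $D_3=0$, whereas (5.2) with $\theta=3/(5s^2+3c)$ would give $D_3<0$. A positive $\kappa$ therefore exists. ◁

**Proof of Theorem 5.1:** Let $c$ be irrational and satisfy Lemma 5.2.

*(a)* A bounded linear controller $\mathcal K$ for (3.1) extends to one for (2.4), (3.2) by $u_1+iu_2\mapsto\mathcal Ku_1+i\mathcal Ku_2$. Theorem 4.3(b) with $T>R$ then contradicts (3.3).

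*(b)* We first bound $\phi_p$ in $L^4$. Choose a Schwartz function $\eta$ with compactly supported Fourier transform, $|\eta|\ge1$ on $[0,1]$, and $\|\eta\|_{L^4}^2\le1.01$. Such a function is obtained by approximating a smooth function slightly larger than $\mathbf 1_{[0,1]}$. Put $\eta_T(t)=\eta(t/T)$, with $T>2\pi$ so large that the spectrum of $\eta_T$ lies in $[-\kappa/5,\kappa/5]$.

For finitely supported $p$, define

$$f_n:=\eta_T\sum_{2^n\le j<2^{n+1}}p_je^{i\omega_jt},\qquad H_n:=f_0+\dots+f_n,\qquad H_{-1}:=0 .$$

Expand $\|f_n\|_{L^4}^4$. By Lemma 5.2, only the terms with $\{j,k\}=\{l,m\}$ survive. Hence

$$\|f_n\|_{L^4}^2\le\sqrt2\,\|\eta_T\|_{L^4}^2\sum_{2^n\le j<2^{n+1}}|p_j|^2 .$$

Next, write

$$H_m^2=\sum_{n\le m}f_n(H_n+H_{n-1}).$$

The $n$-th term has spectrum in $(\omega_{2^n},2\omega_{2^{n+1}})$, and $2\omega_{2^{n+1}}\le\omega_{2^{n+2}}$. Terms whose indices have the same parity are therefore orthogonal in $L^2$. With $Z:=\max_m\|H_m\|_{L^4}$, Hölder's inequality gives $Z^4\le8Z^2\sum_n\|f_n\|_{L^4}^2$. Thus

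$$Z^2\le8\sqrt2\,\|\eta_T\|_{L^4}^2\sum_{j>0}|p_j|^2 .$$

The same bound holds for the negative indices. Adding the term $j=0$ and using the Cauchy–Schwarz inequality, we get

$$\|\phi_p\|_{L^4(0,T)}^2\le(1+16\sqrt2)\|\eta_T\|_{L^4}^2\|p\|^2\le23.9\sqrt T\,\|p\|^2 .$$

Hölder's inequality also gives

$$\|\phi\|_{L^2}^3\le\|\phi\|_{L^1}\|\phi\|_{L^4}^2 . \tag{5.5}$$

Together with (2.5), these estimates yield

$$\int_0^T|\phi_p|\,dt\ge\frac{(T-2\pi)^{3/2}}{23.9\sqrt T}\|p\|,\qquad\int_0^T|\psi_p|\,dt\le\sqrt{T(T+2\pi)}\,\|p\| .$$

By density, both hold for all $p$. Hence (H) holds, and $V(T)<24$ for large $T$.

It remains to verify (W). Given $\xi\in\mathbb R$, let $\omega_k$ be a frequency nearest to $\xi$. Then

$$|\xi-\omega_j|\ge\tfrac12|\omega_j-\omega_k|\ge|j-k|^5/32 .$$

Thus $\sum_j|s-i\omega_j|^{-1}$ is uniformly bounded on $\operatorname{Re}s\ge1$. By (2.5), Plancherel's theorem and dominated convergence, the series $q=\sum_jx_j$ converges in $L^2_{loc}$ and satisfies (W). It defines the trace $2\pi w(t,0)$.

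Since $\|x\|=\sqrt{2\pi}\,\|w\|_{L^2}$, feedback (4.5) has the form (5.1). Theorem 4.1(a) gives the result. ◁

**Remark 5.3:** The example also separates linear from nonlinear control for ISS alone, with no bound imposed on the control. Append the actuator dynamics $\dot v=\nu$. The state is now $(x,v)$, and the new control $\nu$ is unconstrained. By Theorem 5.1(a), no linear controller keeps this state bounded under all bounded disturbances.

A nonlinear controller nevertheless achieves exponential ISS. On $[0,T]$, steer $v$ linearly to zero. On each later interval, replace (4.4) by a $C^1$ function that vanishes at both endpoints, is bounded by $\varepsilon^2\|x(kT)\|$, and lies within $\varepsilon^3\|x(kT)\|$ of (4.4) in $L^2$. Inequalities (4.11) and (4.13) remain valid, so Steps 4 and 5 of the proof of Theorem 4.1 apply from time $T$ on.

*5.2. The Schrödinger Equation*

Consider

$$w_t=-iw_{zz}+f(z)u(t),\quad0<z<\pi,\qquad iw_z(t,0)=v(t),\quad w_z(t,\pi)=0. \tag{5.6}$$

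The cosine coefficients of $w$ satisfy (2.4) with $\omega_j=j^2$ and $\beta_j=\int_0^\pi f(z)\cos(jz)dz$, $j\ge0$. The profile $f$ may be a distribution with bounded coefficients. Here (H) says that the squares form a $\Lambda(2)$-set. This question goes back to Rudin [19] and, to our knowledge, is open. The first two statements below do not depend on its answer.

**Proposition 5.4:** *For system (5.6), the following hold.*

**(a)** *If $|\beta_j|\le C(1+j)^{-\alpha}$ for some $\alpha>0$, then $\gamma_{as}<+\infty$.*

**(b)** *For each $\alpha\in(0,1/2)$ there are signs for which $\beta_j=\pm(1+j)^{-\alpha}$ admits no bounded linear controller.*

**(c)** *Let $f=\delta_\zeta$. If the squares form a $\Lambda(2)$-set, then $\gamma<+\infty$ for every $\zeta\in(0,\pi)$. Otherwise $\gamma_{as}=+\infty$ for almost every $\zeta$.*

**Proof:** Function norms in time are taken over $(0,2\pi)$.

*(a)* The de la Vallée-Poussin kernel produces a polynomial $h$ with spectrum in the squares up to $2N^2$, with the same coefficients as $\phi_p$ for $j\le N$, and with $\|h\|_{L^1}\le3\|\phi_p\|_{L^1}$. For every $\delta>0$, a positive integer $m$ has $O(m^\delta)$ representations as a sum of two squares. Hence $\|h\|_{L^4}\le CN^{\alpha/4}\|h\|_{L^2}$, and (5.5) gives

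$$\Big(\sum_{j\le N}|p_j|^2\Big)^{1/2}\le CN^{\alpha/2}\|\phi_p\|_{L^1}.$$

Put $\|\xi\|_\alpha^2:=\sum(1+j)^{2\alpha}|\xi_j|^2$. Summing over dyadic blocks gives $|\langle\xi,p\rangle|\le C\|\xi\|_\alpha\|\phi_p\|_{L^1}$. By (D), the undisturbed system can be steered from $\xi$ to zero in time $2\pi$, with control amplitude at most $C\|\xi\|_\alpha$.

Starting from rest, apply such a control to $x(2\pi k)$ on each period. The next sampled state is then due only to the disturbance during that period. Bessel's inequality gives $\|x(2\pi(k+1))\|_\alpha\le C\|u\|_\infty$. The controller is therefore well defined and bounded, with a finite OAG.

*(b)* By the Salem–Zygmund inequality [11], each dyadic block $N\le j<2N$, $N\ge2$, carries signs $a_j$ with

$$\sup_{t\in\mathbb R}\Big|\sum_{N\le j<2N}a_je^{ij^2t}\Big|\le C\sqrt{N\log N}.$$

Set $\beta_j=a_j(1+j)^{-\alpha}$. If a bounded linear controller existed, letting $T\to+\infty$ in (4.6) would give $N^{1-\alpha}\le C\sqrt{N\log N}$. This is false for large $N$.

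*(c)* The first assertion follows from Theorem 4.3(a). For the second, suppose that $g$ is an achievable OAG for the location $\zeta$. Apply the periodic disturbance $\operatorname{sgn}\psi_p$ and use (2.3) over many periods. This gives $\|\psi_p\|_{L^1}\le g\|\phi_p\|_{L^1}$.

For each integer $g$, the set of $\zeta$ satisfying this inequality for all finitely supported $p$ is closed. If $\gamma_{as}$ is finite on a set that is not null, one of these closed sets, say $E$, has positive measure. Regard

$$\psi_p=\sum_jp_j\cos(j\zeta)e^{ij^2t}$$

as a function on $(0,2\pi)\times E$. Its squared $L^2$ norm is

$$2\pi\sum_j|p_j|^2\int_E\cos^2(j\zeta)\,d\zeta\ge\|p\|^2/C,$$

because the integrals are positive and tend to $|E|/2$. Its $L^4$ norm is at most $C\|p\|$, by Zygmund's inequality $\|\sum a_je^{i(j\zeta+j^2t)}\|_{L^4((0,2\pi)^2)}\le C\|a\|_{\ell^2}$ [27]. By (5.5),

$$\|p\|/C\le\|\psi_p\|_{L^1((0,2\pi)\times E)}\le g|E|\,\|\phi_p\|_{L^1}.$$

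Thus the squares form a $\Lambda(2)$-set. ◁

*5.3. Input Delays*

Assume (H), and replace $v(t)$ by $v(t-\tau)$ in (2.1). In (2.6) and (2.7), add the supremum of the initial control history to $\|x_0\|$. Then the least gains are still given by (4.3), for every $\tau>0$.

The lower bound follows from Theorem 4.1(b). For the upper bound, use the predictor [2]

$$\xi(t)=S(\tau)x(t)+\int_{t-\tau}^tS(t-s)Bv(s)\,ds .$$

It satisfies (2.1) with $S(\tau)G$ in place of $G$. This replaces $\psi_p(t)$ by $\psi_p(t-\tau)$, which changes the left side of (4.2) by at most $C\|p\|$, uniformly in $T$. By (4.7), the limit of $V(T)$ is unchanged. It remains to apply (4.4) to $\xi$ and to note that

$$\|x(t)\|\le\|\xi(t)\|+C\sup_{t-\tau\le s\le t}|v(s)| .$$

An input delay therefore does not increase the actuator strength required by such a plant.

## 6. Concluding Remarks

For conservative linear plants satisfying (H), the equality of IOS-gains and asymptotic gains survives optimization over all nonlinear causal controllers, and clipped damping approaches the common optimum. The restriction to linear controllers can turn this finite optimum into an infinite one, already for a constant-coefficient PDE with one actuator and one disturbance.

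The analysis of general nonlinear plants raised in [12] is not treated here. Theorem 5.1(b) holds for almost every dispersion coefficient, but its proof identifies no particular one, and the constant 24 is not optimized. For the Schrödinger equation with a point disturbance at a typical location, Proposition 5.4(c) shows that the existence of a finite gain is equivalent to Rudin's question on the squares.
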